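# When is Hotelling's test admissible? A converse to Stein's theorem, and exact domination by averaging with Dempster's statistic

Claude

*Autonomous unpublished manuscript*

*Stein proved that Hotelling's test is admissible when the covariance matrix $\Sigma$ is unrestricted. We determine which restrictions on $\Sigma$ destroy this property. Let $p\ge2$, and let $\Sigma$ range over a bounded set, a cone or a semialgebraic set. Then Hotelling's test is inadmissible if and only if $\operatorname{tr}H\Sigma^{-1}$ is bounded above on that set for some symmetric $H$ with a positive eigenvalue. Any lower bound on the eigenvalues, any bound on the condition number, or the sign of one partial correlation is enough. The dominating tests are exact and have strictly larger power at every alternative. We also find the size of the improvement when $p/n\to c$ and the condition number is at most $\kappa$. If $\kappa(1-c)<1$, a weighted average of Hotelling's and Dempster's $P$-values dominates Hotelling's test for all large $n$, with a gain that does not vanish. If $\kappa(1-c)>1$, every uniform gain is exponentially small.*

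## 1. Introduction

Suppose that $x_1,\dots,x_N$ are independent $\mathcal N_p(\mu,\Sigma)$ vectors, with $n=N-1\ge p\ge2$. The problem is to test
$$H_0:\mu=\mu_0\quad\text{vs.}\quad H_1:\mu\ne\mu_0$$
at a level $\alpha\in(0,1)$. Write $y=\sqrt N(\bar x-\mu_0)$, and let $S$ be the unbiased sample covariance matrix. Hotelling's statistic and the statistic of Dempster (1958) are
$$T^2=y'S^{-1}y,\qquad D_n=\frac{y'y}{\operatorname{tr}S}.$$
The power of Hotelling's test depends on the parameters only through $\Delta^2=(\mu-\mu_0)'\Sigma^{-1}(\mu-\mu_0)$.

Bai and Saranadasa (1996) showed that this power is poor when $p/n$ is near one. Hyodo and Nishiyama (2014) averaged $T^2$ and $D_n$, and described the local alternatives at which their average is asymptotically better than each. Ridge and nonlinear shrinkage versions of $T^2$ were developed by Chen et al. (2011), Li et al. (2020) and Robinson and Latimer (2025). These power comparisons are asymptotic, and they depend on the direction of the mean or on a prior for it. They leave open whether a modification can improve on $T^2$ at every alternative.

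For unrestricted $\Sigma$ the answer is no. Stein (1956) proved that Hotelling's test is admissible, and Kiefer and Schwartz (1965) proved that it is a proper Bayes test. However, both proofs use covariance matrices that are arbitrarily close to singular, and the high-dimensional literature commonly excludes such matrices. Admissibility has been studied under restrictions on the mean; see, e.g., Marden and Perlman (1980) and Tsai (2017). We know of no corresponding criterion for restrictions on $\Sigma$.

The first contribution of this paper is such a criterion. The nearly singular matrices in Stein's proof turn out to be necessary in every direction. If a single direction is missing, Hotelling's test is inadmissible, whatever the dimension $p\ge2$, the sample size and the level. The tests of Wilks, Lawley–Hotelling and Roy are then inadmissible too.

The second contribution concerns weighted averaging. We give an exact version of the Hotelling–Dempster average and compare it with Hotelling's test at all distances from $H_0$. This yields a sharp threshold, $\kappa=1/(1-c)$, between a substantial and a negligible uniform improvement. When $p/n\to1$, the improvement can approach its largest possible value $1-\alpha$.

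Section 2 states the criterion and describes the dominating tests. Section 3 treats the high-dimensional case, and Section 4 concludes. The proofs are in the appendix.

## 2. Description of the dominating tests and the admissibility criterion

Let $\Sigma$ be known to lie in a nonempty set $\mathcal C$ of positive definite matrices, and denote Hotelling's test by $\phi_T$.

A test is *exact* if its null rejection probability is $\alpha$ for every positive definite $\Sigma$, including those outside $\mathcal C$. It *strictly dominates* $\phi_T$ on $\mathcal C$ if its power is strictly larger for all $\mu\ne\mu_0$ and all $\Sigma\in\mathcal C$. We call $\phi_T$ *admissible* on $\mathcal C$ if every test that has level $\alpha$ on $\mathcal C$, and is nowhere less powerful, has the same power function as $\phi_T$.

Consider the condition
$$\text{(L)}\qquad \sup_{\Sigma\in\mathcal C}\operatorname{tr}H\Sigma^{-1}<\infty\ \text{ for some symmetric $H$ with a positive eigenvalue.}$$

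**Proposition 2.1.** *Let $n\ge p\ge2$ and $0<\alpha<1$.*

*(i) If (L) holds, there is an exact test that strictly dominates $\phi_T$ on $\mathcal C$.*

*(ii) If (L) fails, and $\mathcal C$ is bounded, or a cone, or semialgebraic, then $\phi_T$ is admissible on $\mathcal C$.*

**(Proof)** See Appendix A.3.

A semialgebraic set is a finite union of sets defined by finitely many polynomial equations and inequalities. Part (ii) adapts Stein's argument. Part (i) is the converse, and it needs no regularity of $\mathcal C$.

The table gives examples of (L). Here $E_{ij}$ is the matrix unit, and $\mathcal C_\kappa$ is the set of matrices with condition number at most $\kappa$.

| Knowledge about $\Sigma$ | $H$ |
|---|---|
| $\Sigma\succeq\sigma^2I$ for a given $\sigma>0$ | $I$ |
| The first variable contains independent noise of variance at least $\sigma^2$ | $E_{11}$ |
| $\Sigma\in\mathcal C_\kappa$ | $E_{11}-\kappa E_{22}$ |
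| The partial correlation of the first two variables, given the rest, is nonnegative | $E_{12}+E_{21}$ |

These sets have interior points (for $\kappa>1$), so the improvement does not come from a reduction of the sufficient statistic. In contrast, $\phi_T$ remains admissible under each of the restrictions $\Sigma\preceq I$, $\operatorname{tr}\Sigma=1$ and $\det\Sigma=1$. The assumption $p\ge2$ is needed, because Student's test is uniformly most powerful unbiased even when the variance is bounded below.

To describe the tests, put
$$A=nS+yy',\qquad R=y'A^{-1}y=\frac{T^2}{n+T^2}.$$
Let $l_1\ge\dots\ge l_p$ be the eigenvalues of $A$, with unit eigenvectors $\gamma_1,\dots,\gamma_p$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

Under (L), let $\eta$ be a unit eigenvector of $H$ with eigenvalue $\lambda_H>0$, and put $\varepsilon=\lambda_H/\{4(\lambda_H+\|H\|)\}$. For $0<d<1/2$, define
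$$\mathcal A_d=\{A:\ l_p\le d\,l_1,\ \ l_{p-1}\ge l_1/2,\ \ l_1\le1,\ \ \min_\pm|\gamma_p\pm\eta|<\varepsilon\}.\tag{2.1}$$
When $\mathcal C=\mathcal C_\kappa$, one may instead use the simpler set
$$\mathcal A_d=\{A:\ l_p\le d\,l_1\}.\tag{2.2}$$

Both of the following tests agree with $\phi_T$ when $A\notin\mathcal A_d$.

**Deleting a principal component.** If $A\in\mathcal A_d$, apply Hotelling's test to the first $p-1$ principal components of $A$. That is, reject when $\sum_{i<p}(\gamma_i'y)^2/l_i$ exceeds the upper $\alpha$ point of $\mathrm{Beta}((p-1)/2,(N-p+1)/2)$.

**A veto by Dempster's statistic.** If $A\in\mathcal A_d$, reject when
$$T^2\ge t(A)\quad\text{and}\quad |y|^2>2d\operatorname{tr}A.\tag{2.3}$$
Here $t(A)$ is chosen so that the conditional null rejection probability given $A$ is $\alpha$. The second inequality says that $D_n>2dn/(1-2d)$.

Obtaining exact tests from weights that depend on $A$ is the method of Läuter et al. (1998). The assertion about power below is the new part.

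**Proposition 2.2.** *Assume (L). For all sufficiently small $d$, both tests are exact and strictly dominate $\phi_T$ on $\mathcal C$.*

**(Proof)** See Appendix A.2.

The expected volume of a confidence region is the integral of its false coverage probability (Pratt, 1961). Inverting either test therefore gives a region with coverage exactly $1-\alpha$ whose expected volume is smaller than that of Hotelling's ellipsoid for every $\Sigma\in\mathcal C$.

The veto also applies to the general linear hypothesis. In canonical form, $y$ is a $p\times q$ matrix with independent normal columns of covariance $\Sigma$. It is independent of $nS\sim\mathcal W_p(n,\Sigma)$, and the hypothesis is $\mathrm Ey=0$.

**Proposition 2.3.** *Let $n\ge p\ge2$ and $q\ge1$, and assume (L). The tests of Wilks, Lawley–Hotelling and Roy are each strictly dominated on $\mathcal C$ by an exact test.*

**(Proof)** See Appendix A.2.

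## 3. Weighted averaging and the size of the improvement

Let $P_T$ be Hotelling's $P$-value. Let $P_D$ be the conditional $P$-value of $D_n$ given $(A,T^2)$, in the manner of a rotation test (Langsrud, 2005). Explicitly,
$$P_D=1-F_A(Q),\qquad Q=|y|^2/R,$$
where $F_A$ is the distribution function of $u'Au$ for $u$ uniform on the unit sphere. Under $H_0$, the variables $P_T$ and $P_D$ are independent and uniform on $(0,1)$; see Appendix A.1.

Let $\omega:[0,1]\to(0,1)$ be a $C^2$ function with $\omega'<0$ and $\int_0^1\omega=\alpha$. Then
$$\phi_\omega=1\{P_T\le\omega(P_D)\}$$
is an exact test. For $\rho<1$ close to one, a linear $\omega$ gives the rule
$$\rho P_T+(1-\rho)P_D\le\rho\alpha+\frac{1-\rho}{2}.\tag{3.1}$$
This applies the averaging idea of Hyodo and Nishiyama (2014) to $P$-values, which are added as in Edgington (1972).

We fix $\kappa\ge1$ and assume
$$\text{(A)}\qquad n\to\infty,\quad p\le n,\quad p/n\to c\in(0,1].$$
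For $0<h_1<h_2<\infty$, define the uniform gain of a test $\phi$ by
$$\mathcal G_N(\phi)=\inf\left\{\mathrm E_{\mu,\Sigma}(\phi-\phi_T):\ \Sigma\in\mathcal C_\kappa,\ h_1\le\sqrt N\Delta^2\le h_2\right\}.$$

**Proposition 3.1.** *Assume (A).*

*(i) Let $\kappa(1-c)<1$. There are $\rho_0<1$ and $N_0$ such that the test (3.1) strictly dominates $\phi_T$ on $\mathcal C_\kappa$ whenever $\rho_0\le\rho<1$ and $N\ge N_0$. For each such fixed $\rho$ and all $h_1<h_2$, it satisfies $\liminf\mathcal G_N>0$.*

*(ii) Let $c=1$. For every $\epsilon>0$ there are $\omega$ and $h_1$ such that $\phi_\omega$ strictly dominates $\phi_T$ on $\mathcal C_\kappa$ for all large $N$, and $\liminf\mathcal G_N(\phi_\omega)\ge1-\alpha-\epsilon$ for every $h_2>h_1$.*

*(iii) Let $\kappa(1-c)>1$ and $h_1<h_2$. There is $C$ such that, for all large $N$, every test of level $\alpha$ on $\mathcal C_\kappa$ satisfies $\mathcal G_N(\phi)\le e^{-N/C}$.*

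**(Proof)** See Appendix A.5.

The domination in (i) and (ii) is an inequality between exact power functions. It has no error term and holds for every $\Delta>0$.

The threshold can be read from Lemma 2.1 of Hyodo and Nishiyama (2014). Differentiating their local power shows that a small weight on $D_n$ helps when $|\mu-\mu_0|^2/\Delta^2>(1-c)\operatorname{tr}\Sigma/p$. If $\kappa(1-c)<1$, this holds throughout $\mathcal C_\kappa$. Part (iii) shows that no other test can move the threshold.

## 4. Conclusion

For the sets in Proposition 2.1, Hotelling's test is inadmissible exactly when the precision matrix satisfies a linear inequality of the form (L). Under a bound on the condition number it can always be dominated. In high dimensions the uniform gain is of order one when $\kappa(1-c)<1$, where weighted averaging achieves such a gain, and it is exponentially small when $\kappa(1-c)>1$.

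The value of $d$ supplied by our proof is very small, and we have not computed $\rho_0$ or $N_0$. We do not claim that the dominating tests are themselves admissible. The size of the gain at $\kappa(1-c)=1$ remains open.

## Appendix A.

### A.1. Some preliminary results

We allow $y$ to be $p\times q$, with $N=n+q$ and $A=nS+yy'$. The one-sample problem has $q=1$. Put
$$\xi=\mathrm Ey,\qquad\Theta=\Sigma^{-1},\qquad b=\Theta\xi,\qquad\delta=\operatorname{tr}\xi'\Theta\xi.$$
For $q=1$ we have $\delta=N\Delta^2$. Write $\mathrm E_0$ for expectation under $(0,\Sigma)$.

The sufficient statistic $(y,A)$ has density
$$(\det\Theta)^{N/2}\exp\left(-\tfrac12\delta+\operatorname{tr}b'y-\tfrac12\operatorname{tr}\Theta A\right)\tag{A.1}$$
with respect to a measure $d\nu\propto\det(A-yy')^{(n-p-1)/2}\,dy\,dA$ on $\{A\succ yy'\}$.

Let $\Gamma=(\gamma_1,\dots,\gamma_p)$ and substitute $y=\Gamma\operatorname{diag}(\sqrt{l_i})\,U$. Under $H_0$, we find that $A\sim\mathcal W_p(N,\Sigma)$ and that $U$ is independent of $A$. The density of $U$ is proportional to $\det(I-U'U)^{(n-p-1)/2}$ on $\{\|U\|<1\}$, so its law is invariant under left and right orthogonal transformations.

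For $q=1$, it follows that $y=\sqrt R\,A^{1/2}u$ with $A,R,u$ independent under $H_0$. Here $R\sim\mathrm{Beta}(p/2,(N-p)/2)$ and $u$ is uniform on the sphere. Since $Q=u'Au$, the variables $P_T$ and $P_D$ are independent and uniform. Let $r(t)$ denote the upper $t$ point of the null law of $R$.

Still for $q=1$, let $\mathrm P_j$ be the null law tilted by $(b'y)^{2j}$, where $b\neq0$. Expanding (A.1) shows that, for a test $\phi$ that is even in $y$,
$$\mathrm E_{\mu,\Sigma}\phi=\sum_{j\ge0}e^{-\delta/2}\frac{(\delta/2)^j}{j!}\,\mathrm E_j\phi.\tag{A.2}$$
The tilt factorizes as $R^j(b'A^{1/2}u)^{2j}$. Hence, under $\mathrm P_j$, the variable $P_T$ is independent of $(A,u)$ and has the nonincreasing density
$$g_j(t)=r(t)^j/\mathrm E_0R^j.\tag{A.3}$$

Next, for both (2.1) and (2.2) there are constants $\varepsilon\in(0,1)$ and $C_0\ge0$, not depending on $d$, such that
$$\varepsilon l_1\operatorname{tr}\Theta-C_0\le\operatorname{tr}\Theta A\le l_1\operatorname{tr}\Theta\qquad(A\in\mathcal A_d,\ \Sigma\in\mathcal C).\tag{A.4}$$
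The upper bound is immediate. For (2.2), take $\varepsilon=1/(\kappa p)$ and $C_0=0$. For (2.1), the inequality $H\succeq(\lambda_H+\|H\|)\eta\eta'-\|H\|I$ and (L) give $\eta'\Theta\eta\le(1-4\varepsilon)\operatorname{tr}\Theta+C_0$. Hence $\gamma_p'\Theta\gamma_p\le(1-2\varepsilon)\operatorname{tr}\Theta+C_0$. Now use $A\succeq(l_1/2)(I-\gamma_p\gamma_p')$ and $l_1\le1$.

Put $K(s)=\cosh s-1$. For $s,t\ge0$ we have $K(s)+K(t)\le K(s+t)$, and $K(ts)\le t^2K(s)$ if $t\le1$. Call $\lambda=(l_2/l_1,\dots,l_p/l_1)$ the shape of $A$.

**Lemma A.1.** *Let $\phi_d$ and $\phi$ be tests that are even in $y$, agree off $\mathcal A_d$, and have the same conditional null expectation given $A$. Suppose that there is $k\in(0,1)$ such that, for all small $d$, all $A\in\mathcal A_d$ and all $b$,*
$$G:=\mathrm E_0\left[(\phi_d-\phi)K(\operatorname{tr}b'y)\mid A\right]\ge\tau\left\{kK\left(k\sqrt{l_1}\,|b'\gamma_1|\right)-K\left(\sqrt{dl_1}\,|b|/k\right)\right\},\tag{A.5}$$
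*where $\tau=\tau(d,\lambda)\in(0,1]$. Then, for all small $d$, the power of $\phi_d$ exceeds that of $\phi$ at every $\xi\ne0$ and $\Sigma\in\mathcal C$.*

**(Proof)** By (A.1), evenness and the equality of the null expectations, the difference of the powers is $e^{-\delta/2}\mathrm E_0G$.

In the coordinates $(s,\lambda,\Gamma)$ with $s=l_1$, the Wishart law is proportional to
$$s^{Np/2-1}e^{-\operatorname{tr}\Theta A/2}\,ds\,\nu_1(d\lambda)\,d\Gamma.$$
Here $d\Gamma$ is Haar probability measure, and $\nu_1$ is a finite measure with an almost everywhere positive density. The set $\mathcal A_d$ is the product of three sets:

- an interval $(0,\ell]$ of values of $s$, where $\ell\in\{1,\infty\}$;
- a set of shapes of positive measure;
- a set $\mathcal O$ of frames, of Haar measure $|\mathcal O|>0$.

Only the set of shapes depends on $d$.

If $e$ is a leading left singular vector of $b$, then $|b'\gamma_1|\ge|b|\,|e'\gamma_1|/\sqrt q$. So there is $k_1\in(0,1)$ such that $\{|b'\gamma_1|<k_1|b|\}$ has Haar measure at most $|\mathcal O|/2$ for every $b$. For $b\ne0$ and $t>0$, put
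$$I(t)=\int_0^\ell s^{Np/2-1}e^{-s\operatorname{tr}\Theta/2}K(t\sqrt s\,|b|)\,ds\in(0,\infty).$$

Fix $\lambda$ and integrate (A.5) over $(s,\Gamma)$. In the positive term use the upper bound in (A.4). In the negative term use the lower bound, and take $\varepsilon s$ as the variable of integration. The result is at least
$$\tau|\mathcal O|\left\{\frac k2I(kk_1)-e^{C_0/2}\varepsilon^{-Np/2}I\left(\sqrt{d/\varepsilon}\,/k\right)\right\}.$$
For $d\le\varepsilon k^4k_1^2$ we have $I(\sqrt{d/\varepsilon}/k)\le d\,I(kk_1)/(\varepsilon k^4k_1^2)$. The displayed expression is therefore positive when
$$d<\tfrac12k^5k_1^2\,\varepsilon^{Np/2+1}e^{-C_0/2}.$$
This bound does not involve $b$, $\Theta$ or $\lambda$. Integration over $\lambda$ completes the proof. $\square$

### A.2. Proof of Propositions 2.2 and 2.3

It suffices to verify the assumptions of Lemma A.1.

**The principal component test.** Write $U=(U_*',U_p)'$. On $\mathcal A_d$ the test rejects when $|U_*|>s_0$, where $s_0^2$ is the stated beta quantile. Its conditional level is therefore $\alpha$.

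Since $|U_*|^2<R$ almost surely, we have $s_0^2<r(\alpha)$. Choose $s_1$ with $s_0<s_1<\sqrt{r(\alpha)}$. Then
$$\pi_1=\mathrm P_0\left(|U_*|\ge s_1,\ R<r(\alpha)\right)>0.$$

Put $\zeta=(\zeta_*',\zeta_p)'=\operatorname{diag}(\sqrt{l_i})\Gamma'b$, so that $b'y=\zeta'U$. Let $z=|\zeta_*|$ and $z_0=\sqrt{dl_1}\,|b|$. Then $z\ge\sqrt{l_1}\,|b'\gamma_1|$ and $|\zeta_p|\le z_0$. Let $M(z)=\mathrm E\cosh(zw_1)$, where $w$ is uniform on the unit sphere of $\mathbb R^{p-1}$. Averaging over the direction of $U_*$ and the sign of $U_p$ gives
$$G=\mathrm E_0\left[(\phi_d-\phi_T)M(z|U_*|)\cosh(\zeta_pU_p)\mid A\right].$$
The events $\{\phi_d-\phi_T=1\}$ and $\{\phi_d-\phi_T=-1\}$ have equal probabilities. We have $|U_*|>s_0$ on the first and $|U_*|\le s_0$ on the second. Consequently,
$$G\ge\pi_1\{M(s_1z)-M(s_0z)\}-M(s_0z)K(z_0).$$

Fix $0<k_0<s_1-s_0$, and consider the ratio
$$\frac{M(s_0z)K(k_0z)}{M(s_1z)-M(s_0z)}.$$
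It is continuous on $(0,\infty)$ and has a finite limit at zero. It tends to zero at infinity, because $\log M(z)\sim z$. So it is bounded. For a small $k\in(0,k_0)$, the inequality $K(kz)\le(k/k_0)^2K(k_0z)$ then gives
$$G\ge M(s_0z)\{K(kz)-K(z_0)\}.$$

If $kz\ge z_0$, this implies $G\ge K(kz)-K(z_0)$. If $kz<z_0$, we use instead
$$G\ge-K(|\zeta|)\ge-K(2z_0/k)\ge K(kz)-K(3z_0/k).$$
In both cases (A.5) holds with $\tau=1$ and with $k/3$ in place of $k$.

**The veto test.** Let $T$ be $T^2$, minus the logarithm of Wilks' ratio, the Lawley–Hotelling trace, or the largest root of $y'S^{-1}y$. Each is a continuous function of the singular values of $U$ and has a continuous null distribution. Each vanishes only at $U=0$ and tends to infinity as $\|U\|\to1$.

Let $t_\alpha$ and $t_*>0$ be the upper $\alpha$ and $(1+\alpha)/2$ points of $T$. Define $\phi_d$ by (2.3) with $T$ in place of $T^2$, and let $\mathcal V=\{|y|^2\le2d\operatorname{tr}A\}$ be the veto event. All probabilities below are null probabilities given $A\in\mathcal A_d$. We write $U_i$ for the $i$th row of $U$, so that $|y|^2=\sum l_i|U_i|^2$.

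Put $\tau=\mathrm P(T\ge t_\alpha,\mathcal V)$, which depends only on $(d,\lambda)$. The event $\mathcal V$ contains $\{\sum_{i<p}|U_i|^2<d\}$, and $T$ is unbounded on this open set. Hence $\tau>0$.

Moreover, $\mathcal V\subset\{|U_1|^2\le2dp\}$. So $\mathrm P(\mathcal V)<(1-\alpha)/2$ for small $d$, uniformly in $A$. By continuity, there is a critical value $t(A)\in(t_*,t_\alpha)$ that gives conditional level $\alpha$.

The new test removes the set $\{T\ge t_\alpha\}\cap\mathcal V$ from the rejection region. It adds the set $\mathcal S\setminus\mathcal V$, where $\mathcal S=\{t(A)\le T<t_\alpha\}$. Both sets have probability $\tau$. The removed set contributes at least $-\tau K(\sqrt{2dpl_1}\,|b|)$ to $G$.

The added set is invariant under sign changes of the rows of $U$, and $\operatorname{tr}b'y=\sum_i\sqrt{l_i}\,U_ib'\gamma_i$. By Jensen's inequality, its contribution is at least
$$\mathrm E\left[1_{\mathcal S\setminus\mathcal V}\,K\left(\sqrt{l_1}\,U_1b'\gamma_1\right)\right].$$

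Let $f$ be a unit vector parallel to $b'\gamma_1$. Given the singular values of $U$, the variable $|U_1f|$ is stochastically at least $\|U\|\,|v_1w_1|$. Here $v$ and $w$ are independent uniform unit vectors in $\mathbb R^p$ and $\mathbb R^q$. On $\mathcal S$ we have $T\ge t_*$, so $\|U\|$ is bounded away from zero. Thus there is $k_2>0$, independent of $d$, $A$ and $b$, with
$$\mathrm P(\mathcal S,\ |U_1f|\ge k_2)\ge\mathrm P(\mathcal S)/2\ge\tau/2.$$
This event is disjoint from $\mathcal V$ when $2dp<k_2^2$. We obtain
$$G\ge\tau\left\{\tfrac12K\left(k_2\sqrt{l_1}\,|b'\gamma_1|\right)-K\left(\sqrt{2dpl_1}\,|b|\right)\right\},$$
which implies (A.5). $\square$

### A.3. Proof of Proposition 2.1

Part (i) follows from Proposition 2.2. For (ii) we follow the method of Stein (1956).

Fix a unit vector $\eta$. Since (L) fails for $H=\eta\eta'-(1-1/k)I$, there are $\Theta_k$ with $\Theta_k^{-1}\in\mathcal C$ and $\eta'\Theta_k\eta\ge(1-1/k)\operatorname{tr}\Theta_k+k$. Hence
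$$\operatorname{tr}\Theta_k\to\infty,\qquad\Theta_k/\operatorname{tr}\Theta_k\to\eta\eta'.$$

The sequence can be chosen so that also $\log\det\Theta_k\ge-o(\operatorname{tr}\Theta_k)$.

- If $\mathcal C$ is bounded, then $\det\Theta_k$ is bounded away from zero.
- If $\mathcal C$ is a cone, multiply each $\Theta_k$ by a large scalar.
- If $\mathcal C$ is semialgebraic, use the curve selection lemma: a point in the closure of a semialgebraic set is the value at $t=0$ of a curve that is analytic near zero and lies in the set for small $t>0$ (Bochnak et al., 1998, Proposition 8.1.13). Apply this to the point $(\eta\eta',0)$ and the set of pairs $(\Theta/\operatorname{tr}\Theta,1/\operatorname{tr}\Theta)$. Along the curve, $1/\operatorname{tr}\Theta=O(t)$, while $\det(\Theta/\operatorname{tr}\Theta)$ is bounded below by a power of $t$.

Let $\phi$ have level $\alpha$ on $\mathcal C$ and be nowhere less powerful than $\phi_T$. By sufficiency, we may assume that it is a function of $(y,A)$. If $\phi=1$ almost everywhere on $\{R>r(\alpha)\}$, the level condition forces $\phi=\phi_T$ almost everywhere.

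Otherwise, the support of $(1-\phi)\,d\nu$ contains a point $(y_0,A_0)$ at which $R=R_0>r(\alpha)$. Choose $r(\alpha)<r_1<r_2<R_0$. Put $\eta=A_0^{-1}y_0$ and fix $\xi$ with $\eta'\xi=1$. Take $\Theta_k$ as above for the direction of $\eta$. Then $\Theta_k/m_k\to\eta\eta'$, where $m_k=\operatorname{tr}\Theta_k/|\eta|^2$.

The exponent in (A.1), divided by $m_k$, converges locally uniformly to $-\frac12+\eta'y-\frac12\eta'A\eta$. At $(y_0,A_0)$ this limit is $-(1-R_0)/2$. Integrating over a small neighbourhood of that point gives
$$\mathrm E(1-\phi)\ge\exp\{-m_k(1-r_2)/2-o(m_k)\}.$$

On the other hand, $\mathrm P_j(R\le r(\alpha))\le r(\alpha)^j/\mathrm E_0R^j\le Cr_1^j$, because $\mathrm P_0(R\ge r(\alpha)/r_1)>0$. Since $\delta/m_k\to1$, formula (A.2) gives
$$\mathrm E(1-\phi_T)\le\exp\{-m_k(1-r_1)/2+o(m_k)\}.$$
For large $k$, the test $\phi$ is less powerful than $\phi_T$. This is a contradiction. $\square$

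### A.4. The conditional Dempster statistic under the alternative

In this subsection we assume (A) and $\kappa(1-c)<1$. The letter $C$ denotes positive constants, not necessarily equal, that do not depend on $N$, $j$, $b$ or $\Sigma\in\mathcal C_\kappa$. All statements hold for sufficiently large $N$, uniformly in $j$, $b$ and $\Sigma$.

The distribution $F_A$ has mean $\bar l=\operatorname{tr}A/p$ and variance at most $2|A|^2/p^2$.

**Lemma A.2.** *If $\|A\|\le CN$ and $\sum(l_i-\bar l)^2\ge N^3/C$, then $F_A$ is twice continuously differentiable and $|F_A''|+(F_A')^2\le C/N$.*

**(Proof)** We have $F_A(x)=\mathrm P(\sum(l_i-x)Z_i^2\le0)$ for independent standard normal $Z_i$. Fourier inversion gives
$$F_A(x)=\frac12-\frac1\pi\int_0^\infty\frac{\operatorname{Im}\chi_x(s)}{s}\,ds,\qquad\chi_x(s)=\prod_i\{1-2\mathrm is(l_i-x)\}^{-1/2}.$$

Put $\sigma_x^2=\sum(l_i-x)^2\ge N^3/C+p(x-\bar l)^2$. For large $N$ and all $x$, the numbers $w_i=8(l_i-x)^2/\sigma_x^2$ are at most one, and their sum is 8. The inequality $1+w_it\ge(1+t)^{w_i}$ yields
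$$|\chi_x(s)|\le(1+s^2\sigma_x^2/2)^{-2}.$$
Also $|\partial_x\chi_x|\le ps|\chi_x|$ and $|\partial_x^2\chi_x|\le p(p+2)s^2|\chi_x|$. We may therefore differentiate under the integral, and
$$|F_A''(x)|\le\frac{p(p+2)}{\pi\sigma_x^2}\le\frac CN.$$
Finally, the square of a probability density on $\mathbb R$ is bounded by its Lipschitz constant. $\square$

**Lemma A.3.** *Write $h=j/\sqrt N$.*

*(a) For each $u_0<1$ there is $h_0$ such that $\mathrm P_j(F_A(Q)<u_0)\le Ce^{-h}$ whenever $h\ge h_0$.*

*(b) Let $\psi\in C^2[0,1]$ satisfy $\psi'>0$ and $\int_0^1\psi=0$. Let $\Psi_+$ and $\Psi_-$ be the positive and negative parts of $\Psi=\psi(F_A(Q))$. There is $\theta>0$ such that, for all $j\ge1$,*
$$\mathrm E_j\Psi_+\ge e^{\theta h}\,\mathrm E_j\Psi_-,\qquad\mathrm E_j\Psi_+\ge\min(h,1)/C.$$

**(Proof)** *Step 1: a representation of $Q$.* By scaling, assume that $I\preceq\Sigma\preceq\kappa I$ and $b'\Sigma b=1$. Put $v=\Sigma b$ and $\Sigma_\perp=\Sigma-vv'$. Then $1\le|v|^2\le\kappa$. The matrix $\Sigma_\perp$ has range $b^\perp$, and by interlacing its nonzero eigenvalues lie in $[1,\kappa]$.

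The regression decomposition of a Wishart matrix gives, under $H_0$,
$$A=aa'+B,\qquad a=\sqrt V\,v+z.$$
Here $V=b'Ab\sim\chi_N^2$, $z\sim\mathcal N(0,\Sigma_\perp)$ and $B\sim\mathcal W(N-1,\Sigma_\perp)$ are independent. Both $a=Ab/\sqrt V$ and $B$ are functions of $A$.

The map $J=(a,B^{1/2})$ from $\mathbb R\oplus b^\perp$ to $\mathbb R^p$ satisfies $JJ'=A$. Hence
$$A^{1/2}u=\sigma\sqrt Y\,a+\sqrt{1-Y}\,B^{1/2}w.$$
Here $\sigma$ is a random sign, $Y\sim\mathrm{Beta}(1/2,(p-1)/2)$, and $w$ is uniform on the unit sphere of $b^\perp$. These three variables are independent of each other and of $(A,R)$.

Now $(b'y)^{2j}=(RVY)^j$. So under $\mathrm P_j$ the variables $V,Y,z,B,\sigma,w$ remain independent. Only the first two change their laws:
$$V\sim\chi^2_{N+2j},\qquad Y\sim\mathrm{Beta}(j+1/2,(p-1)/2).$$
Furthermore,
$$Q=Y|a|^2+(1-Y)w'Bw+2\sigma\sqrt{Y(1-Y)}\,a'B^{1/2}w.\tag{A.6}$$

Put $\beta=\operatorname{tr}B/(p-1)$ and $m=N+j$. The assumption $\kappa(1-c)<1$ enters through
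$$\mathrm E_j(|a|^2-\beta)=(N+2j)|v|^2-(N-p)\frac{\operatorname{tr}\Sigma_\perp}{p-1}\ge N+2j-\kappa(N-p)\ge\frac mC.$$
For each fixed $\epsilon>0$, Chernoff bounds show that the following hold outside an event of probability $Ce^{-m/C}$: each of $V$, $|z|^2$ and $\beta$ is within $\epsilon m$ of its mean, and $|v'z|\le\epsilon\sqrt m$. Taking $\epsilon$ small, we obtain
$$|a|^2-\beta\ge m/C,\qquad|a|^2\le Cm\tag{A.7}$$
with probability at least $1-Ce^{-m/C}$.

*Step 2: proof of (a).* Let $h\ge1$. We use two standard bounds, each of which fails with probability at most $2e^{-h}$ (Vershynin, 2018, Theorems 4.4.5 and 5.1.4). First, $\|B\|\le C(N+h)$. Second, a 1-Lipschitz function of $w$ is within $C\min(1,\sqrt{h/N})$ of its mean.

Writing $Y$ as a ratio of chi-square variables also gives $Ym\ge j/C$, except with probability $Ce^{-j/C}$. Thus, outside an event of probability $Ce^{-h}$, we have (A.7) together with
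$$Ym\ge j/C,\quad\|B\|\le C(N+h),\quad|w'Bw-\beta|\le C\sqrt{h(N+h)},\quad|a'B^{1/2}w|\le C\sqrt{mh}.$$
By (A.6), these imply
$$Q-\beta\ge Ym/C-C\sqrt{h(N+h)}-C\sqrt{Ymh}.$$

We also have $\bar l\le\beta+|a|^2/p$ and $|A|\le|a|^2+\sqrt p\,\|B\|$. By Chebyshev's inequality, $F_A(Q)\ge u_0$ as soon as
$$Q-\beta\ge C\left\{m/N+(N+h)/\sqrt N\right\}.$$
Since $Ym\ge h\sqrt N/C$, each of the four terms
$$\sqrt{h(N+h)},\qquad\sqrt{Ymh},\qquad m/N,\qquad(N+h)/\sqrt N$$
is at most $CYm\,(h^{-1/2}+N^{-1/4})$. This proves (a) for large $h_0$ and $N$.

*Step 3: small $j$.* Fix any $h_0$ and suppose that $1\le j\le h_0\sqrt N$. We show that
$$\mathrm E_j\Psi\ge h/C,\tag{A.8}$$
where the constants may now depend on $h_0$.

The matrix $J'J$ has the same eigenvalues as $A$, and its lower block is $B$. So $\sum(l_i-\bar l)^2$ is at least the sum of the squared off-diagonal entries of $B$ in an eigenbasis of $\Sigma_\perp$. This is at least the corresponding sum for a $\mathcal W_{p-1}(N-1,I)$ matrix, which has mean $(p-1)(p-2)(N-1)$ and variance $O(N^4)$.

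Hence (A.7) and the assumptions of Lemma A.2 hold with probability $1-O(1/N)$. Condition on such an $A$. The increasing function $f=\psi\circ F_A$ then satisfies $|f''|\le C/N$.

Realize $Y$ through $1-Y=(1-Y_0)(1-Y_1)$, where $Y_0\sim\mathrm{Beta}(1/2,(p-1)/2)$ and $Y_1\sim\mathrm{Beta}(j,p/2)$ are independent. Let $Q_0$ be (A.6) with $Y_0$ in place of $Y$. It has distribution $F_A$, so $\mathrm Ef(Q_0)=0$.

Let $\bar Q$ and $\bar Q_0$ denote $Q$ and $Q_0$ without the term containing $\sigma$. In both cases that term has second moment at most $4\,\mathrm EY\,a'Ba/(p-1)\le Cj$. Taylor's formula and averaging over $\sigma$ give, uniformly in $s$,
$$\mathrm Ef(Q)=\mathrm Ef(\bar Q)+O(j/N),\qquad\mathrm Ef(Q_0+s)=\mathrm Ef(\bar Q_0+s)+O(j/N).$$
Since $\mathrm EY_0=1/p$ and $\operatorname{Var}(w'Bw)\le CN$, we have
$$\bar Q-\bar Q_0=Y_1(1-Y_0)(|a|^2-w'Bw)\ge NY_1/C$$
with probability $1-O(1/N)$. Moreover, $Y_1$ is independent of $(Q_0,\bar Q_0)$, and $\mathrm P(NY_1\ge j/C)\ge1/2$. Therefore
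$$\mathrm Ef(Q)\ge\tfrac12(\min\psi')\,\mathrm E\{F_A(Q_0+j/C)-F_A(Q_0)\}-O(j/N).$$

The last expectation equals $\frac12\mathrm P(|Q_0-Q_0^*|\le j/C)$, where $Q_0^*$ is an independent copy of $Q_0$. By Chebyshev's inequality, $F_A$ gives mass at least $3/4$ to an interval of length $O(\sqrt N)$. Divide this interval into $O(\sqrt N/j)$ pieces of length at most $j/C$. By the Cauchy–Schwarz inequality, $Q_0$ and $Q_0^*$ fall in the same piece with probability at least a constant multiple of $h$. Since $j/N=h/\sqrt N$, averaging over $A$ proves (A.8).

*Step 4: proof of (b).* Choose $u_0<1$ with $\psi(u_0)>0$. By (a), there is a large $h_0$ such that, for $h\ge h_0$,
$$\mathrm E_j\Psi_+\ge\psi(u_0)/2\ge e^{h/2}\,\mathrm E_j\Psi_-.$$
For $h\le h_0$, (A.8) and the boundedness of $\Psi$ give $\mathrm E_j\Psi_+\ge h/C$ and $\mathrm E_j\Psi_+\ge(1+h/C)\,\mathrm E_j\Psi_-$. The two ranges together give (b). $\square$

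### A.5. Proof of Proposition 3.1

Suppose first that $\kappa(1-c)<1$. Apply Lemma A.3 with $\psi(u)=\omega(1-u)-\alpha$. By (A.3),
$$\mathrm E_j(\phi_\omega-\phi_T)=\mathrm E_j\int_\alpha^{\alpha+\Psi}g_j(t)\,dt\ge g_j(\omega(0))\,\mathrm E_j\Psi_+-g_j(\omega(1))\,\mathrm E_j\Psi_-.$$

Let $z(t)$ be the upper $t$ point of the standard normal law. The normal limit of the beta distribution gives
$$\sqrt N\{r(t)-p/N\}\to\sqrt{2c(1-c)}\,z(t).$$
For $c=1$ this follows from Chebyshev's inequality. Suppose that
$$\sqrt{2(1-c)/c}\,\{z(\omega(1))-z(\omega(0))\}<\theta/2.\tag{A.9}$$
Then $g_j(\omega(1))/g_j(\omega(0))\le e^{\theta h/2}$ for large $N$, simultaneously for all $j$. Hence, for every $j\ge1$,
$$\mathrm E_j(\phi_\omega-\phi_T)\ge g_j(\omega(0))\,(1-e^{-\theta h/2})\,\mathrm E_j\Psi_+>0.\tag{A.10}$$
The term $j=0$ vanishes, so (A.2) gives strict domination at every $\Delta>0$.

On the parameter set defining $\mathcal G_N$, the Poisson weight of $\{j:h_1/4\le h\le h_2\}$ tends uniformly to one. It is therefore enough to bound the gain on this range of $j$.

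**Part (i).** For (3.1) we have $\psi(u)=\rho^{-1}(1-\rho)(u-1/2)$. The first inequality of Lemma A.3(b) is unchanged by positive scaling of $\psi$, so $\theta$ does not depend on $\rho$. Thus (A.9) holds for some $\rho_0<1$. By monotonicity of $r$, a single $N_0$ serves for all $\rho\in[\rho_0,1)$.

For $h\le h_2$, we have
$$\mathrm E_0R^j=\prod_{i=0}^{j-1}\frac{p+2i}{N+2i}\le\left(\frac{p+2j}{N}\right)^j,$$
and hence $g_j(\omega(0))\ge(1-C/\sqrt N)^j\ge1/C$. So (A.10) is bounded away from zero on the required range.

**Part (ii).** When $c=1$, condition (A.9) holds for every $\omega$. Choose $\omega$ and $u_0<1$ with $\omega(1-u_0)\ge1-\epsilon/2$. By Lemma A.3(a), we can choose $h_1$ so that
$$\mathrm P_j\left(\omega(P_D)\ge1-\epsilon/2\right)\ge1-\epsilon/2\qquad(h\ge h_1/4).$$
Uniformly for $h\le h_2$,
$$\int_0^1g_j^2=\prod_{i=0}^{j-1}\left\{1+\frac{2j(N-p)}{(N+2j+2i)(p+2i)}\right\}\le\exp\frac{2j^2(N-p)}{Np}\to1.$$
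Thus the law of $P_T$ under $\mathrm P_j$ tends to the uniform law in total variation. It follows that $\mathrm E_j\phi_T\to\alpha$ and $\mathrm E_j\phi_\omega\ge1-\epsilon-o(1)$, uniformly on the required range.

**Part (iii).** We use the priors of Kiefer and Schwartz (1965). For $s\ge0$ and $\eta\in\mathbb R^p$, put
$$\Theta=I+\eta\eta',\qquad b=s\eta,\qquad Z=\frac{|\eta|^2}{1+|\eta|^2}.$$
Then $\delta=s^2Z$, and the condition number of $\Sigma$ is $1/(1-Z)$.

Let $\Pi_s$ be the probability measure on $\eta$ with density proportional to $(1+|\eta|^2)^{-N/2}e^{s^2Z/2}$. Under $\Pi_0$ we have $Z\sim\mathrm{Beta}(p/2,(N-p)/2)$. Also $\Pi_s\le e^{s^2/2}\Pi_0$.

Integration of (A.1) against $\Pi_s$ gives a density proportional to $e^{-\operatorname{tr}A/2}(\det A)^{-1/2}e^{s^2R/2}$. The likelihood ratio of this mixture to the null mixture, which has $s=0$, is $e^{s^2R/2}/\mathrm E_0e^{s^2R/2}$. So $\phi_T$ is the Neyman–Pearson test between the two mixtures, with critical ratio at most $e^{s^2/2}$.

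Take $s^2=(h_1+h_2)\sqrt N/(2c)$ and $\mathcal E=\{|Z-c|\le\epsilon\}$. Since $\kappa(1-c)>1$, we can fix $\epsilon>0$ so that $\mathcal E$ implies both $\Sigma\in\mathcal C_\kappa$ and $h_1\le\delta/\sqrt N\le h_2$. Chi-square tail bounds give $\Pi_0(\mathcal E^c)\le e^{-N/C}$.

A test $\phi$ of level $\alpha$ on $\mathcal C_\kappa$ has size at most $\alpha+\Pi_0(\mathcal E^c)$ under the null mixture. The Neyman–Pearson inequality now gives
$$\mathcal G_N(\phi)\,\Pi_s(\mathcal E)-\Pi_s(\mathcal E^c)\le\int\mathrm E_{\mu,\Sigma}(\phi-\phi_T)\,d\Pi_s\le e^{s^2/2}\,\Pi_0(\mathcal E^c).$$
Since $s^2=O(\sqrt N)$, both $\Pi_s(\mathcal E^c)$ and the right side are exponentially small in $N$. This proves (iii). $\square$
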